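# A doubly logarithmic threshold for monotone shrinkage of singular values in rank-one Poisson matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Deledalle and Féral denoise a Poisson count matrix by shrinking its singular values and clipping the result from below. We ask how few counts this approach needs when the shrinkage is monotone, meaning that it preserves the order of the singular values. The signal has both dimensions of order $n$ and entries of order $d/n$, where $d$ is its smallest nonzero singular value, $d\to\infty$ and $d\le\log n$. For a rank-one signal, the leading singular vectors are uninformative when $d\ll\sqrt{\log n/\log\log n}$. We nevertheless construct a monotone rule whose Kullback–Leibler risks have the optimal order $n$ as soon as $d\ge C\sqrt{\log\log n/\log\log\log n}$. This scale is sharp for the Kullback–Leibler synthesis loss plus the mass added by clipping: below it, every monotone rule, even one that knows the signal, has loss of order at least $nd$. For signals of bounded rank, we attain the optimal order for $d\ge C\sqrt{\log n}/\log\log n$. We also show that the consistency threshold of monotone rules in the entrywise $\ell^p$ norm, $1<p\le2$, is $d\sim\sqrt{2(p-1)\log n/\log\log n}$.

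## 1 Introduction

### 1.1 Low-rank denoising from sparse Poisson counts

Let $Y$ be an $n\times m$ matrix of independent Poisson variables whose mean $X$ has low rank. Bigot, Deledalle and Féral [BDF17] estimate $X$ by reweighting the singular values of $Y$, guided by estimates of Kullback–Leibler (KL) risks. Their optimality theory covers Gaussian noise only. We study the limits of their class of estimators in the Poisson case, when each row contains few counts.

**Definition 1.1.** In the *sparse Poisson model*, $K\ge1$ is fixed and $n\to\infty$ with $n\le m\le Kn$. The signal has singular value decomposition $X=\sum_{k=1}^r\sigma_ku_kv_k^t$, and $d=\sigma_r$ denotes its smallest nonzero singular value. We assume that
$$\frac{d}{Kn}\le X_{ij}\le\frac{Kd}{n}\ \text{ for all }i,j,\qquad d\to\infty,\qquad d\le\log n .$$

All results below assume this model. Every row and column has an expected total count between $d/K$ and $K^2d$. From $rd^2\le\|X\|_F^2$, $\sigma_ku_k=Xv_k$ and $\sigma_kv_k=X^tu_k$, we get
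$$r\le K^3,\qquad \|u_k\|_\infty^2\le K^3/n,\qquad\|v_k\|_\infty^2\le K^3/n. \tag{1.1}$$
Here $\|\cdot\|_p$ is the entrywise $\ell^p$ norm and $\|\cdot\|_F$ the Frobenius norm. We write $\|\cdot\|$ for the operator or Euclidean norm. Constants $c,C$ depend only on $K$ and on parameters declared fixed. Inequalities are meant for large $n$, and "with high probability" means with probability tending to one.

### 1.2 The class of monotone spectral estimators

Write $Y=\sum_k\tilde\sigma_k\tilde u_k\tilde v_k^t$ with $\tilde\sigma_1\ge\tilde\sigma_2\ge\dots$. As in [BDF17], a spectral estimator and its clipped version are
$$M=\sum_k\hat\sigma_k\tilde u_k\tilde v_k^t,\quad \hat\sigma_k=w_k\tilde\sigma_k,\quad w_k\in[0,1],\qquad\text{and}\qquad M^\varepsilon_{ij}=\max(M_{ij},\varepsilon).$$
We take $\varepsilon=d/(2Kn)$. The estimator is *monotone* if $\hat\sigma_1\ge\hat\sigma_2\ge\dots$. Examples are PCA of any rank and soft-thresholding. Our lower bounds allow the weights to depend on both $Y$ and $X$.

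The synthesis and analysis KL losses of a positive matrix $Z$ are
$$\mathrm{KLS}(Z)=\sum_{i,j}\Big(Z_{ij}\log\frac{Z_{ij}}{X_{ij}}-Z_{ij}+X_{ij}\Big),\qquad \mathrm{KLA}(Z)=\sum_{i,j}\Big(X_{ij}\log\frac{X_{ij}}{Z_{ij}}-X_{ij}+Z_{ij}\Big).$$
Clipping is not a spectral operation, so we also count the mass that it adds:
$$\mathcal L_S(M)=\mathrm{KLS}(M^\varepsilon)+\|M^\varepsilon-M\|_1,\qquad \mathcal L(M)=\mathcal L_S(M)+\mathrm{KLA}(M^\varepsilon).$$
Lower bounds are proved for $\mathcal L_S$, and upper bounds for the larger loss $\mathcal L$.

The trivial estimator $M=0$ has loss of order $nd$. No estimator, spectral or not, has worst-case KL risk $o(n)$. To see this, take $m=n$ and $X_{ij}=x_i/n$ with $x_i\in\{d,d+\sqrt d\}$. Both KL losses dominate the squared Hellinger distance between the vectors of row sums. Since the two values of $x_i$ cannot be told apart reliably, each row contributes a constant.

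### 1.3 The investigated estimator

Our upper bounds use a smoothed hard threshold at a level $\lambda>0$:
$$M_\lambda=\sum_kf(\tilde\sigma_k)\tilde u_k\tilde v_k^t,\qquad f(x)=\frac{x^{2J+1}}{x^{2J}+\lambda^{2J}},\qquad J=\lceil\log^3n\rceil. \tag{1.2}$$
The weights $f(x)/x$ are those of the Butterworth filter in signal processing, and $M_\lambda$ is monotone. In choosing $\lambda$ we treat $d$ as known. The proofs use its value only up to a factor $1+o(1)$.

### 1.4 Main contributions

#### 1.4.1 Critical numbers of counts

The table summarizes Propositions 2.1 and 3.2, with $\delta>0$ fixed. In the first two lines, success means a risk $O(n)$ and failure means a loss at least $c\,nd$. In the last line, they mean that the relative error tends to zero or stays away from zero.

| Signal | Loss | Every monotone rule fails if | $M_\lambda$ succeeds if |
|---|---|---|---|
| rank one | $\mathcal L_S$ or $\mathcal L$ | $d^2\log d\le(1-\delta)\log\log n$ | $d^2\log d\ge C\log\log n$ |
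| bounded rank | $\mathcal L_S$ or $\mathcal L$ | $d^2\log d\le(1-\delta)\log\log n$ | $d\log d\ge C\sqrt{\log n}$ |
| bounded rank | $\ell^p$, $1<p\le2$ | $d^2\log d\le(p-1-\delta)\log n$ | $d^2\log d\ge(p-1+\delta)\log n$ |

For a rank-one signal, monotone shrinkage thus needs exponentially fewer counts per row under KL loss than under squared error.

The thresholds have a common origin. A fraction of about $e^{-d^2\log d}$ of the rows contain more than $d^2$ counts, and each such row creates a singular value above $d$. A monotone rule that keeps the signal must keep these components too. Up to powers of $d$, each costs at least $n^{p-2}$ in relative $p$-th power error, and at least $(\log n)/n$ in relative KLS loss. The main work is to show that together they do not cost much more.

#### 1.4.2 The size of the active set

If $d^2\log d/\log n\to\beta\in(0,1)$, the smallest number of components with which a monotone rule succeeds for $\mathcal L_S$ is $n^{1-\beta+o(1)}$, even when $X$ has rank one (Proposition 4.1). The minimizer of the information criterion of [BDF17] contains only $O_P(d\log n)$ components.

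#### 1.4.3 What is not proved

The lower bounds concern monotone rules. The KL lower bound uses the synthesis loss and the charge for clipping, and does not cover KLA alone. We determine the rank-one KL threshold only up to a constant factor. For $r\ge2$, the gap in the second line of the table remains open.

### 1.5 Related results in the literature

Error bounds for low-rank Poisson denoising by nuclear-norm methods and singular value thresholding are given in [CX16, MD21]. They carry powers of $\log n$ and do not reach the doubly logarithmic regime. Unbiased KL risk estimation for counts is developed further in [BD20].

For sparse data, the usual remedy is to modify the matrix before computing its singular vectors. Deleting heavy rows and columns restores concentration [FO05, KMO10, LLV17], and related regularizations give $\ell^1$ guarantees from a number of counts linear in $n$ [HKKV18, JO20]. These estimators lie outside the class of Section 1.2. They work whenever $d\to\infty$, so our lower bounds are limits of the class and not of the statistical problem.

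For the unmodified adjacency matrix of a sparse random graph, the largest eigenvalues are governed by the largest degrees [KS03, BBK19]. The eigenvalue produced by the mean enters this part of the spectrum at $d^2\asymp\log n/\log\log n$ [ADK23, Remark 1.4]. The case $p=2$ of our table is what these works lead one to expect, and we do not regard it as new. We know of no earlier consistency result, in KL or $\ell^1$ loss, for an estimator that keeps the singular vectors of $Y$ when $d\ll\sqrt{\log n/\log\log n}$.

Our proof borrows three ideas. Treating high-degree vertices as a perturbation of the remaining graph is central to [ADK23, ADK24]. Inverting exactly on small clusters and expanding in the weak couplings between them goes back to localization theory [FS83]. That a random submatrix of a matrix with small entries has small norm is the theme of [BT91, Tro08].

### 1.6 Organization of the paper

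Section 2 contains the lower bounds and Section 3 the upper bounds. Section 4 treats active sets. The longer proofs are in Appendix A.

## 2 Lower bounds for monotone spectral estimators

### 2.1 Spurious singular values

**Lemma 2.1.** *Fix $t>1$ and assume that $\limsup t^2d^2\log d/\log n<1$. Let $k_0$ be the number of singular values of $Y$ that are at least $td$. With high probability,*
$$k_0\ge n\exp\big(-(t^2+o(1))\,d^2\log d\big),$$
*and every monotone spectral estimator $M$ satisfies*
$$\hat\sigma_{k_0}\ge d/2\qquad\text{or}\qquad\|M-X\|_1\ge nd/(3K^3). \tag{2.1}$$
*Moreover, $\sum_{k\le k_0}\big(\langle\tilde u_k,u_r\rangle^2+\langle\tilde v_k,v_r\rangle^2\big)=O_P(1/d)$.*

### 2.2 Consequences for the KL and $\ell^p$ losses

**Proposition 2.1.** *There is $c=c(K)>0$ such that the following holds for each fixed $\delta\in(0,1)$.*

*(i) If $d^2\log d\le(1-\delta)\log\log n$, then with high probability every monotone spectral estimator has $\mathcal L_S(M)\ge c\,nd$.*

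*(ii) If $p\in(1,2]$ is fixed and $d^2\log d\le(p-1-\delta)\log n$, then with high probability every monotone spectral estimator has $\|M-X\|_p\ge c\|X\|_p$.*

*Proof.* (i) Since $\mathrm{KLS}(Z)\ge\sum(\sqrt{Z_{ij}}-\sqrt{X_{ij}})^2$, the Cauchy–Schwarz inequality gives
$$\|Z-X\|_1\le\mathrm{KLS}(Z)+2\sqrt{\|X\|_1\,\mathrm{KLS}(Z)} .$$
Also $\|X\|_1\le K^2nd$. Hence, for $c$ small enough, (2.1) implies
$$\mathcal L_S(M)\le c\,nd\ \Longrightarrow\ \hat\sigma_{k_0}\ge d/2. \tag{2.2}$$

Choose $t>1$ with $t^2(1-\delta)<1$, so that $k_0\ge n/\log n$. Suppose that $\hat\sigma_{k_0}\ge d/2$, and let $\Omega$ be the support of $Y$. By Lemma A.1(a), with high probability all entries of $Y$ are at most $2$ and $\sum_\Omega X_{ij}\le Cd^2$. Then
$$s:=\sum_\Omega M^\varepsilon_{ij}\ \ge\ \frac12\sum_{i,j}M_{ij}Y_{ij}=\frac12\sum_k\hat\sigma_k\tilde\sigma_k\ \ge\ \frac{k_0d^2}4 .$$
The terms of KLS are nonnegative, so the log-sum inequality on $\Omega$ yields
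$$\mathrm{KLS}(M^\varepsilon)\ge s\log\frac{s}{Cd^2}-s\ge \frac{nd^2}{8}.$$
Together with (2.2), this proves (i).

(ii) Choose $t>1$ with $t^2(p-1-\delta)<p-1$, so that $k_0\gg n^{2-p}$. Note that $\|X\|_p^p\asymp d^pn^{2-p}$. By concavity of $x\mapsto x^{p/2}$,
$$\sum_k\hat\sigma_k^p=\operatorname{tr}(MM^t)^{p/2}\le\sum_i\big((MM^t)_{ii}\big)^{p/2}\le\|M\|_p^p .$$
In the first case of (2.1) we therefore have $\|M\|_p\gg\|X\|_p$. In the second, Hölder's inequality gives $\|M-X\|_p\ge(nm)^{1/p-1}\|M-X\|_1\ge c\|X\|_p$. ∎

## 3 Upper bounds for the smoothed threshold

### 3.1 An entrywise comparison of resolvents

View $Y$ as a bipartite multigraph on $N=n+m$ vertices, with adjacency matrix
$$A=\begin{pmatrix}0&Y\\Y^t&0\end{pmatrix}.$$
The degree of a vertex is the corresponding row or column sum. Let $Y^{(D)}$ and $A^{(D)}$ be obtained by deleting all edges at vertices of degree greater than $D$, and set
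$$h(D)=\sum_x\deg(x)\,\mathbf 1\{\deg(x)>D\}.$$

Fix $a\in(0,1]$ and put $D=a^2d^2$, $Y_0=Y^{(D)}$, $A_0=A^{(D)}$ and $h=h(D)$. Vertices of degree greater than $D$ are called *hubs*, and they form a set $H$. A *group* is a connected component of the graph induced on $H$. Let
$$G(\zeta)=(\zeta-A)^{-1},\qquad G_0(\zeta)=(\zeta-A_0)^{-1}.$$

For a matrix $Z$, let $|Z|$ be the matrix of moduli of its entries and put $\|Z\|_+=\|\,|Z|\,\|$. This norm is submultiplicative and satisfies $\|Z\|\le\|Z\|_+\le\|Z\|_F$. It equals $\|Z\|$ when $Z$ has nonnegative entries.

**Proposition 3.1.** *Let $L\ge\log^3n$ be deterministic, and let $\zeta\in\mathbb C$ be a function of $A_0$. Let $\mathcal E$ be the event on which:*

1. *$\|Y\|_1\le2K^2nd$ and $h\le nL^{-26}$;*
2. *each group has at most $\log n$ vertices, whose degrees sum to at most $L$;*
3. *$|\operatorname{Im}\zeta|\ge1/L$ and $\|G_0(\zeta)\|_+\le L$.*

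*Then there is an event $\mathcal E'\subset\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\le n^{-2}$ and*
$$\mathbb E\big[\|G(\zeta)-G_0(\zeta)\|_1\mathbf 1_{\mathcal E'}\big]\le L^6\,\mathbb Eh .$$

The bound is linear in the number of edges at hubs, although $\|A-A_0\|$ may be far larger than $\|A_0\|$.

### 3.2 Risk of the estimator

**Proposition 3.2.** *There are constants $a_0,C_*>0$, depending only on $K$, such that $\mathbb E\,\mathcal L(M_\lambda)\le Cn$ in each of the following cases:*

*(i) $r=1$, $d^2\log d\ge C_*\log\log n$ and $\lambda=e^{-1/\log n}\,\|Y^{(a_0^2d^2)}\|$;*

*(ii) $d\log d\ge C_*\sqrt{\log n}$ and $\lambda=d/2$;*

*(iii) $d^2\log d\ge\beta\log n$ and $\lambda=\theta d$, with $\beta>0$ and $\theta\in(0,1)$ fixed.*

*In case (iii), if $p\in(1,2]$ is fixed and $\theta^2\beta>p-1$, then also $\|M_\lambda-X\|_p/\|X\|_p=O_P(d^{-1/2})$.*

In case (i), the trimmed matrix only supplies the number $\lambda$. The singular vectors of $M_\lambda$ are always those of $Y$.

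## 4 The size of the active set

**Proposition 4.1.** *Assume that $d^2\log d/\log n\to\beta\in[0,1)$, and fix $\eta>0$.*

*(i) With high probability, every monotone spectral estimator with $\mathcal L_S(M)\le c\,nd$ has at least $n^{1-\beta-\eta}$ values $\hat\sigma_k\ge d/2$. Here $c$ is the constant in (2.2).*

*(ii) If $\beta>0$, there is a monotone spectral estimator with $\mathcal L(M)=O_P(n)$ that has, with high probability, at most $n^{1-\beta+\eta}$ nonzero weights.*

For comparison, [BDF17] defines an active set $s$ by minimizing $-2$ times the log-likelihood of the clipped truncation to $s$, plus $|s|(\sqrt m+\sqrt n)^2$. No set improves the log-likelihood of the empty set by more than
$$\sum_{Y_{ij}>0}Y_{ij}\log(Y_{ij}/\varepsilon)+nm\varepsilon=O_P(nd\log n).$$
The minimizer therefore has $O_P(d\log n)$ elements. For $\beta<1$, no monotone rule of that rank has $\mathcal L_S=o(nd)$.

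## A Proofs of the main results

### A.1 Technical results on degrees and trimming

Call an event *typical* if its probability is at least $1-n^{-1+o(1)}$. Each degree is Poisson with mean in $[d/K,K^2d]$. By Stirling's formula, for fixed $a>0$ and uniformly in $x$, each of
$$\mathbb P(\deg x=\lceil a^2d^2\rceil),\qquad\mathbb P(\deg x\ge a^2d^2),\qquad n^{-1}\mathbb E\,h(a^2d^2)$$
equals
$$\exp\big(-(a^2+o(1))\,d^2\log d\big). \tag{A.1}$$

Row degrees are independent, and so are column degrees. Hence $\operatorname{Var}h(D)\le Cnd^2$ for every $D$. By Chebyshev's inequality,
$$h(D)\le\mathbb Eh(D)+n^{1-o(1)}\quad\text{typically}, \tag{A.2}$$
for any prescribed sequence $n^{1-o(1)}$.

We use the following result of Le, Levina and Vershynin [LLV17, Theorem 2.1 of the arXiv version].

> Let a graph on $N$ vertices have independent edges with probabilities $p_{xy}$ and adjacency matrix $\Gamma$, and put $\bar d=N\max p_{xy}$. With probability at least $1-1/N$, the following holds. If the weights of the edges incident to any set of at most $10N/\bar d$ vertices are reduced, and the resulting matrix $\Gamma'$ has maximal degree $d'$, then $\|\Gamma'-\mathbb E\Gamma\|\le C(\sqrt{\bar d}+\sqrt{d'})$, with $C$ absolute.

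**Lemma A.1.** *Put $D_1=2K^2d$ and fix $0<a<b$. There is $C_0=C_0(K)\ge1$ such that the following events are typical.*

*(a) $\|Y\|_1\le2K^2nd$, all degrees are at most $C\log n$, all entries are at most $2$, and no row or column contains two entries equal to $2$.*

*(b) $h(D_1)\le n/d^2$.*

*(c) $\|Y^{(D)}-X\|\le C_0\sqrt D$ for all $D\ge D_1$.*

*(d) Every connected set of vertices of degree greater than $a^2d^2$ has at most $\log n$ elements.*

*(e) $\|Y^{(a^2d^2)}-X\|\le bd$, provided that $d^2\log d\ge\beta\log n$ for a fixed $\beta>0$.*

*Proof.* (a) The first two claims are Poisson tail bounds. The last two fail with probability $O(d^4/n)$, by a union bound.

(b) We have $\mathbb Eh(D_1)\le Cne^{-cd}$, and (A.2) applies.

(c) Apply the quoted theorem to the bipartite graph $\min(Y,1)$, for which $\bar d\asymp d$. By (b), at most $n/d^2$ vertices are trimmed. By (a), $Y-\min(Y,1)$ has norm at most $1$, before or after trimming. Finally, $\|X-\mathbb E\min(Y,1)\|_F\le Cd^2/n$.

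(d) Let $s=\lceil\log n\rceil$ and $D=a^2d^2$. Fix $s$ vertices and a spanning tree on them. The tree is present with probability at most $(Kd/n)^{s-1}$. Given this, the number of further edges touching these vertices is stochastically dominated by a Poisson variable of mean $K^2ds$. If all $s$ degrees exceed $D$, that number is at least $sD/2-s\ge sD/3$, which has probability at most $e^{-sD/3}$. The union bound is
$$\binom Nss^{s-2}(Kd/n)^{s-1}e^{-sD/3}\le n(Cd)^se^{-sD/3}\le n^{-2}.$$

(e) Fix $\delta\in(0,a)$ with $C_0\delta<b-a$, and call a vertex *large* if its degree exceeds $\delta^2d^2$. Let $s$ be a constant.

Suppose that a ball of radius two contains $s$ large vertices. Then they lie on a tree with at most $2s+1$ vertices. On (a), each of them sends at least $\delta^2d^2/2$ edges to vertices outside the tree. These $s$ events are independent of each other and of the tree edges. By (A.1), the probability of such a configuration is at most $n^{1+o(1)-s\beta\delta^2/3}$. So, for $s$ large enough, typically there is none. Typically also no two vertices have three common neighbours, since $N^5(Kd/n)^6=n^{-1+o(1)}$.

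Let $\mathcal T$ be the set of large vertices of degree at most $a^2d^2$. The matrix $A^{(a^2d^2)}-A^{(\delta^2d^2)}$ consists of two parts. The edges inside $\mathcal T$ have row sums at most $2s$. The edges between $\mathcal T$ and its complement form a rectangular block $B_1$, with columns indexed by $\mathcal T$. The diagonal entries of $B_1^tB_1$ are at most $a^2d^2+2$, and its off-diagonal row sums are at most $8s$. Hence
$$\|A^{(a^2d^2)}-A^{(\delta^2d^2)}\|\le ad+O(1).$$
Now apply (c) with $D=\delta^2d^2$. ∎

### A.2 Proof of Lemma 2.1

Let $j=\lceil t^2d^2\rceil$, and let $Q$ be the number of rows with sum exactly $j$. By (A.1),
$$\mathbb EQ=n\exp\big(-(t^2+o(1))d^2\log d\big)\to\infty,$$
so $Q/\mathbb EQ\to1$ in probability. Given the row sums, the counts fall independently into columns, each column having probability at most $K^2/n$. Among these $Q$ rows, the expected number of pairs with intersecting supports is thus at most $Q^2j^2K^2/n=o_P(Q)$. With high probability, at least $Q/2$ of them therefore have pairwise disjoint supports. These rows are orthogonal and have norm at least $\sqrt j\ge td$. By interlacing, $k_0\ge Q/2$.

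Next put $u=u_r$, $v=v_r$, $\alpha_k=\langle\tilde u_k,u\rangle$ and $\gamma_k=\langle\tilde v_k,v\rangle$. Computing variances shows that $\|Yv-du\|$ and $\|Y^tu-dv\|$ are $O_P(\sqrt d)$. Projecting on the singular vectors gives
$$\sum_k(\tilde\sigma_k\gamma_k-d\alpha_k)^2+\sum_k(\tilde\sigma_k\alpha_k-d\gamma_k)^2=O_P(d).$$
Let $\alpha$ and $\gamma$ be the Euclidean norms of $(\alpha_k)_{k\le k_0}$ and $(\gamma_k)_{k\le k_0}$. Then
$$td\gamma\le d\alpha+O_P(\sqrt d),\qquad td\alpha\le d\gamma+O_P(\sqrt d).$$
Since $t>1$, we get $\alpha+\gamma=O_P(d^{-1/2})$, which is the last claim of the lemma. It follows that $\sum_{k\le k_0}\tilde\sigma_k^2\gamma_k^2=O_P(d)$, and hence $\sum_{k\le k_0}\tilde\sigma_k|\alpha_k\gamma_k|=O_P(1)$.

Thus, simultaneously for all monotone $M$,
$$u^tMv=\sum_k\hat\sigma_k\alpha_k\gamma_k\le\hat\sigma_{k_0}+O_P(1).$$
On the other hand, $u^tXv=d$, and (1.1) gives $|u^t(M-X)v|\le K^3\|M-X\|_1/n$. This proves (2.1). ∎

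### A.3 Proof of Proposition 3.1

Let $\mathcal F$ be generated by $H$, $A_0$, the block $A_{HH}$, and the number of edges from each hub to non-hubs. Then $\mathcal E\in\mathcal F$. We condition on $\mathcal F$ and work on $\mathcal E$.

Let $B$ be the block of $A$ with rows indexed by non-hubs and columns by hubs. Let $R$ be the non-hub block of $G_0(\zeta)$. The Schur complement formula reads
$$G=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\begin{pmatrix}RB\\I\end{pmatrix}S^{-1}\begin{pmatrix}B^tR&I\end{pmatrix},\qquad S=\zeta-A_{HH}-B^tRB. \tag{A.3}$$
Since $S^{-1}$ is a block of $G$, we have $\|S^{-1}\|\le L$. The task is to bound $\|S^{-1}\|_+$.

Put $P=|R|$. It is symmetric and $\mathcal F$-measurable, with $\|P\|\le L$. Set $\tau=L^{-11}$ and split $R=R^{\rm s}+R^{\rm w}$, where $R^{\rm s}$ keeps the entries of modulus greater than $\tau$. Put $P^{\rm w}=|R^{\rm w}|$.

**Step 1: the endpoints are spread out.** At each hub, order its edges to non-hubs uniformly at random. List all these edges as $(x_i,z_i)$, $1\le i\le\nu$, where $x_i\in H$ and $\nu\le h$. The $x_i$ can be taken $\mathcal F$-measurable.

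Given $\mathcal F$, the probability of $(z_i)$ is proportional to $\prod_i(\mathbb EA)_{x_iz_i}$, restricted to the configurations in which every non-hub has degree at most $D$. Given also the other endpoints, $z_i$ can be any vertex on the side opposite to $x_i$, except for some vertices of degree greater than $D-1$. There are at most $2\|Y\|_1/(D-1)=o(n)$ of those. Therefore
$$\mathbb P\big(z_i=z\mid\mathcal F,(z_j)_{j\ne i}\big)\le2K^2/n. \tag{A.4}$$
The same bound holds given $\mathcal F$ and any subset of the other endpoints.

**Step 2: weak couplings have small norm.** The vector $g=\sum_{j\ge0}(P/2L)^j\mathbf 1$ is positive and satisfies $Pg\le2Lg$ entrywise. For a non-hub $z$, let
$$\Xi_z=\sum_{i\le\nu}P^{\rm w}_{zz_i}\,\frac{g_{z_i}}{g_z}\,\mathbf 1\{g_{z_i}\le g_z\}.$$
Each term lies in $[0,\tau]$. By (A.4), its conditional mean given the preceding endpoints is at most $4K^2L/n$. Using $e^x\le1+2x$ on $[0,1]$, we get
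$$\mathbb E\big[e^{\Xi_z/\tau}\mid\mathcal F\big]\le\exp\Big(\frac{8K^2L\nu}{n\tau}\Big)\le2 .$$
So $\max_z\Xi_z\le\tau L$, except with probability $2Ne^{-L}$.

Define the $\nu\times\nu$ matrix $U_{ij}=P^{\rm w}_{z_iz_j}\mathbf 1\{g_{z_j}\le g_{z_i}\}$, and put $\tilde g_i=g_{z_i}$. We have just shown that $U\tilde g\le\tau L\tilde g$. Each non-hub occurs at most $D\le L$ times among the $z_i$, so $U^t\tilde g\le2L^2\tilde g$. The Schur test gives
$$\|U\|\le\sqrt{2\tau L^3}=\sqrt2\,L^{-4}.$$

Let $O=B^tR^{\rm w}B$ and $\Theta_{ix}=\mathbf 1\{x_i=x\}$. Then $|O|\le\Theta^t(U+U^t)\Theta$ entrywise. Also $\|\Theta\|^2\le L$, since hubs have degree at most $L$. Hence
$$\|O\|_+\le3L^{-3}. \tag{A.5}$$

**Step 3: strong couplings form small clusters.** Link two groups if they have endpoints $z_i$ and $z_j$, respectively, with $P_{z_iz_j}>\tau$. A *cluster* is a connected component for this relation. Each row of $P$ has Euclidean norm at most $L$, so it has at most $L^{24}$ entries greater than $\tau$.

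If a cluster contains at least $s=\lceil\log n\rceil$ groups, it contains a rooted tree on $s$ distinct groups. There are at most $4^s$ shapes for this tree and at most $\nu$ choices for the root. Each other group is specified by the index of its linking endpoint, with at most $\nu$ choices. The matching endpoint of its parent has at most $L$ choices.

Reveal the endpoints group by group, parents first. By (A.4), each prescribed link has conditional probability at most $2K^2L^{24}/n$. The probability that such a tree exists is therefore at most
$$4^s\,\nu\,\big(2K^2\nu L^{25}/n\big)^{s-1}\le4^sn\,(2K^2/L)^{s-1}\le n^{-3}.$$
Outside this event, each cluster contains at most $\log^2n\le L$ hubs.

**Step 4: inversion.** Assume the conclusions of Steps 2 and 3. The matrix
$$S_0=S+O=\zeta-A_{HH}-B^tR^{\rm s}B$$
is block diagonal along the clusters. By (A.5) and $\|S^{-1}\|\le L$, it is invertible with $\|S_0^{-1}\|\le2L$. Each block of $S_0^{-1}$ has size at most $L$, hence Frobenius norm at most $2L^{3/2}$. Thus $\|S_0^{-1}\|_+\le L^2$. The series $S^{-1}=\sum_{j\ge0}(S_0^{-1}O)^jS_0^{-1}$ then gives
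$$\|S^{-1}\|_+\le2L^2 .$$
Let $\mathcal E'$ be the part of $\mathcal E$ on which this inequality holds. We have shown that $\mathbb P(\mathcal E\setminus\mathcal E')\le n^{-2}$.

Put $\pi=P\mathbf 1$, so that $\|\pi\|^2\le NL^2$, and put $y_x=1+\sum_{i:x_i=x}\pi_{z_i}$ for $x\in H$. The hub block of $G_0$ is $\zeta^{-1}I$. So on $\mathcal E'$, formula (A.3) yields
$$\|G-G_0\|_1\le L|H|+y^t|S^{-1}|\,y\le Lh+2L^2\|y\|^2 .$$
Finally, $\|y\|^2\le2|H|+2L\sum_i\pi_{z_i}^2$. By (A.4), the conditional mean of the right-hand side is at most $CL^3h$ on $\mathcal E$. Taking expectations completes the proof. ∎

### A.4 Proof of Proposition 3.2

For an odd function $\phi$, write $\phi(Y)=\sum_k\phi(\tilde\sigma_k)\tilde u_k\tilde v_k^t$. This is the upper right block of $\phi(A)$.

In cases (i) and (ii), take $a=a_0=1/(4C_0)$ and $b=1/4$. In case (iii), take $a<b<\theta$, and for the last claim also require $a^2\beta>p-1$. By Lemma A.1, typically
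$$\|Y_0-X\|\le bd,\qquad \|Y_1-X\|\le C\sqrt d,\qquad\text{where }Y_1=Y^{(D_1)}. \tag{A.6}$$
We work on this event and on the events (a), (b), (d) of that lemma. In case (i), $\|Y_0\|\in[3d/4,5d/4]$, so $d/2\le\lambda\le2d$.

**Step 1: the trimmed matrix.** The matrix $Y_0-Y_1$ is nonnegative. Its row and column sums are at most $d^2$, and its total mass is at most $n/d^2$. By (1.1), $\|(Y_0-Y_1)v_k\|$ and $\|(Y_0-Y_1)^tu_k\|$ are therefore bounded. With (A.6), this gives
$$\|(Y_0-X)v_k\|+\|(Y_0-X)^tu_k\|\le C\sqrt d\qquad(k\le r).$$

Let $\Pi$ and $\Pi'$ be the projections orthogonal to all the $u_k$ and to all the $v_k$, and put $Z=X+\Pi(Y_0-X)\Pi'$. Then $\|Y_0-Z\|_F\le C\sqrt d$. Consequently $Y_0$ has $r$ singular values at least $d-C\sqrt d$, and the others are at most $bd$.

Let $\phi$ be odd, zero on $[0,bd]$, equal to the identity on $[(1+b)d/2,\infty)$, and linear in between. Then $\phi(Z)=X$, and $\phi$ has a bounded Lipschitz constant. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm with the same constant, as one sees by expanding in the two eigenbases. Hence $\|\phi(Y_0)-X\|_F\le C\sqrt d$.

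In all three cases, the top $r$ singular values of $Y_0$ are at least $e^{1/\log n}\lambda$, and the others are at most $e^{-1/\log n}\lambda$. At each of them, $|f(x)-\phi(x)|\le x\,e^{-2\log^2n}$. We conclude that
$$E_1:=f(Y_0)-X\quad\text{satisfies}\quad\|E_1\|_F\le C\sqrt d. \tag{A.7}$$

**Step 2: the trimmed resolvent.** The poles of $f$ are the $2J$ solutions of $\zeta^{2J}=-\lambda^{2J}$, and
$$f(x)=x+\frac1{2J}\sum_\zeta\frac{\zeta^2}{x-\zeta},\qquad|\zeta|=\lambda,\qquad|\operatorname{Im}\zeta|\ge\lambda/J. \tag{A.8}$$
We claim that $\|G_0(\zeta)\|_+\le L$ at every pole, where
$$L=\log^3n\ \text{ in case (i)},\qquad L=\exp(C_1\log n/\log d)\ \text{ in cases (ii) and (iii)},$$
for a suitable constant $C_1$. In all cases $\log^3n\le L=n^{o(1)}$, because $d\le\log n$ and $d\to\infty$.

*Case (i).* With $q=\lceil\log n\rceil$, write
$$G_0=\sum_{j<q}\zeta^{-j-1}A_0^j+(A_0/\zeta)^qG_0 .$$
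The matrix $A_0$ is nonnegative and $\|A_0\|=e^{1/\log n}\lambda$. So the sum has $\|\cdot\|_+$ norm at most $e^2q/\lambda$. All but two eigenvalues of $A_0$ have modulus at most $d/4\le\lambda/2$, which gives
$$\|(A_0/\lambda)^q\|_F^2\le2e^4+N4^{-q}\le C .$$
The last term thus has Frobenius norm at most $CJ/\lambda$. Since $\lambda\to\infty$, the claim follows.

*Cases (ii) and (iii).* Write $A_0=\bar A+W+V$, where
$$\bar A=\mathbb EA,\qquad W=A^{(D_1)}-\bar A,\qquad V=A_0-A^{(D_1)}.$$
The matrix $V$ is nonnegative, and $\|V\|\le bd+C\sqrt d$ by (A.6). So the Neumann series of $T=(\zeta-V)^{-1}$ gives $\|T\|_+\le C/d$. Also
$$\|W\|\le C\sqrt d,\qquad\|W\|_+\le\|A^{(D_1)}\|+\|\bar A\|\le Cd .$$
Therefore $\|TW\|\le d^{-1/3}$ and $\|TW\|_+\le C$. Iterating the identity $G_0=T(I+\bar AG_0)+TWG_0$ gives
$$G_0=\sum_{j<q}(TW)^jT(I+\bar AG_0)+(TW)^qG_0,\qquad q=\lceil3\log n/\log d\rceil .$$
We have $\|\bar AG_0\|_F\le CJ$, and the last term has Frobenius norm at most $\sqrt NJ/n\le1$. Hence $\|G_0\|_+\le C^qJ$, which proves the claim.

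**Step 3: restoring the hubs.** By (A.1), $\mathbb Eh\le nL^{-27}$ in all three cases, provided that $C_*$ is large enough. Indeed, this follows from:

- $a^2d^2\log d\ge82\log\log n$ in case (i);
- $a^2d^2\log^2d\ge28C_1\log n$ in case (ii);
- $L=n^{o(1)}$ in case (iii).

By (A.2), typically $h\le nL^{-26}$. The event $\mathcal E$ of Proposition 3.1 therefore typically holds at all $2J$ poles. Intersect the corresponding events $\mathcal E'$ with the events already assumed, and call the result $\mathcal G$. It is typical. By (A.8), the matrix $E_2:=f(Y)-f(Y_0)$ satisfies
$$\mathbb E\big[\|E_2\|_1\mathbf 1_{\mathcal G}\big]\le(1+4d^2L^6)\,\mathbb Eh\le L^7\,\mathbb Eh\le nL^{-20}. \tag{A.9}$$
On $\mathcal G$, we have $M_\lambda=X+E_1+E_2$. The entries of $f(Y)$ and $f(Y_0)$ are bounded by $\|Y\|\le C\log n$.

**Step 4: the losses.** An entry with true value $x$ and estimate $z$ contributes to $\mathcal L$ the amount
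$$\ell(z)=(z'-x)\log(z'/x)+(z'-z),\qquad z'=\max(z,\varepsilon).$$
Since $2\varepsilon\le x\le2K^2\varepsilon$, we have
$$\ell(z)\le C\,\frac nd\,(z-x)^2,\qquad|\ell'(z)|\le C\log(n+|z|)\quad(z\ne\varepsilon). \tag{A.10}$$
Apply the first bound to $X+E_1$ and the second to the increment $E_2$. On $\mathcal G$, this gives
$$\mathcal L(M_\lambda)\le C\,\frac nd\,\|E_1\|_F^2+C\log n\,\|E_2\|_1 .$$
By (A.7) and (A.9), $\mathbb E[\mathcal L(M_\lambda)\mathbf 1_{\mathcal G}]\le Cn$.

Off $\mathcal G$, we use $\|M_\lambda\|_F\le\|Y\|_F$ and the second bound in (A.10):
$$\mathcal L(M_\lambda)\le Cn\,(\|Y\|_F+d)\log(n+\|Y\|_F).$$
For each fixed $k$, $\mathbb E\|Y\|_F^{2k}\le C_k(nd)^k$. So the right-hand side has $L^4$ norm $n^{3/2+o(1)}$. By Hölder's inequality, the complement of $\mathcal G$ contributes at most $n^{3/4+o(1)}$. This proves the risk bound.

For the last claim, $\|E_1\|_p\le(nm)^{1/p-1/2}\|E_1\|_F\le Cd^{-1/2}\|X\|_p$ on $\mathcal G$. By (A.1) and (A.9),
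$$\mathbb E\big[\|E_2\|_p^p\mathbf 1_{\mathcal G}\big]\le(C\log n)^{p-1}L^7\,\mathbb Eh\le n^{1-a^2\beta+o(1)} .$$
Since $a^2\beta>p-1$, this is smaller than $\|X\|_p^p\asymp d^pn^{2-p}$ by a power of $n$. Markov's inequality completes the proof. ∎

### A.5 Proof of Proposition 4.1

(i) Apply Lemma 2.1 and (2.2) with $t>1$ such that $t^2\beta<\min(1,\beta+\eta)$.

(ii) Fix $0<a<b<\theta<1$ with $a^2\beta>\beta-\eta$. Start from $M_{\theta d}$, and set to zero the weights of all $\tilde\sigma_k\le bd$. The resulting rule is still monotone. It differs from $M_{\theta d}$ by at most $e^{-2\log^2n}\|Y\|_F$ in Frobenius norm. By (A.10) and Proposition 3.2(iii), its loss is $O_P(n)$.

The matrix $Y-Y_0$ has rank at most $|H|$, and typically $\|Y_0-X\|\le bd$. So at most $r+|H|$ singular values of $Y$ exceed $bd$. By (A.1) and Markov's inequality, $r+|H|\le n^{1-\beta+\eta}$ with high probability. ∎

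## References

[ADK23] J. Alt, R. Ducatez and A. Knowles. Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs. *Ann. Probab.*, 2023. arXiv:2106.12519.

[ADK24] J. Alt, R. Ducatez and A. Knowles. Localized phase for the Erdős–Rényi graph. *Comm. Math. Phys.*, 2024. arXiv:2305.16294.

[BBK19] F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.*, 2019.

[BD20] J. Bigot and C. Deledalle. Low-rank matrix denoising for count data using unbiased Kullback–Leibler risk estimation. arXiv:2001.10391, 2020.

[BDF17] J. Bigot, C. Deledalle and D. Féral. Generalized SURE for optimal shrinkage of singular values in low-rank matrix denoising. *J. Mach. Learn. Res.*, 2017. arXiv:1605.07412.

[BT91] J. Bourgain and L. Tzafriri. On a problem of Kadison and Singer. *J. Reine Angew. Math.*, 1991.

[CX16] Y. Cao and Y. Xie. Poisson matrix recovery and completion. *IEEE Trans. Signal Process.*, 2016.

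[FO05] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.

[FS83] J. Fröhlich and T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Comm. Math. Phys.*, 1983.

[HKKV18] Q. Huang, S. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.

[JO20] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[KMO10] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory*, 2010.

[KS03] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.*, 2003.

[LLV17] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017. arXiv:1506.00669.

[MD21] A. McRae and M. Davenport. Low-rank matrix completion and denoising under Poisson noise. *Inf. Inference*, 2021. arXiv:1907.05325.

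[Tro08] J. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.*, 2008.
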